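\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\td}{\mathrm{d}}
\newcommand{\tD}{\mathrm{D}}
\newcommand{\Ns}{N_{\mathrm{sum}}}
\newcommand{\Ni}{N_{\mathrm{inv}}}
\DeclareMathOperator{\ad}{ad}

\begin{document}

\title{Bracket Growth and the Dimension of Internal Models for Algebraic Kinematic Systems on Lie Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a group affine system, finitely many variables record the effect of the measured velocities on every possible state.
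Extending the inputs makes any kinematic system on a Lie group equivariant, but does not give it this property.
This paper studies how many variables are needed to obtain the property to accuracy $\eps$, for bounded inputs, a fixed horizon and a compact set of initial states with nonempty interior.
Let $\gamma(k)$ be the dimension of the span of the Lie brackets of length at most $k$, and let $L=\log(1/\eps)$.
For every analytic system we construct an internal model of dimension $O(\gamma(4L)\log L)$, and a left invariant one of dimension $O(L\gamma(CL))$.
For systems that are algebraic over the rationals we prove that every continuous encoding of the input needs dimension at least $\gamma(cL/\log L)/8-1$.
For these systems the optimal exponent of $L$ is therefore the Gelfand--Kirillov dimension of the system's Lie algebra.
For inertial navigation with constant sensor biases the optimal dimension has exact order $(L/\log L)^3$, and a left invariant system attains it.
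\end{abstract}

\section{Introduction}

Observers for invariant systems on Lie groups owe much of their success to an error whose evolution does not depend on the state \cite{LTM}.
Barrau and Bonnabel showed that the invariant error has this property precisely for group affine systems \cite{BB17}.
Such systems can also be \emph{preintegrated} \cite{BB19}: a finite dimensional quantity, computed from the inputs alone, determines the motion of every initial state.
An observer can then revise an old estimate by any amount without going back to the inputs.

Mahony and Trumpf \cite{MT} set out to carry invariant filtering beyond the group affine class.
They embedded every kinematic system on a Lie group in an equivariant one by extending the input space, and based the Equivariant Filter (EqF) on this embedding.
The input to the resulting error system depends on the estimate, and enlarging the observer does not in general repair this.
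Indeed, van Goor and Mahony \cite{vGM} proved that a controllable system has a finite dimensional model with exactly stationary error if and only if its vector fields generate a finite dimensional, complete Lie algebra, cf.~also \cite{Jouan}.

Many systems of practical interest fail this test.
Inertial navigation with gyroscope bias is the standard example of a system that is not group affine \cite{Hartley}, and it is preintegrated approximately, to first order in the bias \cite{LS,Forster,Delama}.
General approximation schemes are classical.
Truncating the series of iterated integrals \cite{Chen} takes a number of variables that is a power of $1/\eps$.
Expanding in the $n$ state variables, as in bilinear approximation \cite{Krener}, takes about $(\log 1/\eps)^n$.
We know of no result that says how many variables a given system needs, and hence of no measure of how far it is from having the benefits of a group affine system.

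This paper provides such a measure.
Fix a horizon, a bound on the inputs and a compact set of initial states with nonempty interior.
Write $L=\log(1/\eps)$, and let $\gamma(k)$ be the dimension of the span of the brackets of length at most $k$ of the system's vector fields.
The main results are the following.
\begin{itemize}
\item Every analytic system has an internal model of accuracy $\eps$ and dimension $O(\sum_{2^j\le 4L}\gamma(2^j))$. It also has one that is a left invariant system on a Lie group of dimension $O(L\gamma(CL))$. Both dimensions are polynomial in $L$ if the equivariant input extension is finite dimensional.

\item If the system is algebraic over $\Q$, then every continuous encoding of the input with accuracy $\eps$, recursive or not, has dimension at least $\gamma(cL/\log L)/8-1$. The optimal exponent of $L$ is then the growth exponent $d$ of $\gamma$. This grades algebraic systems by a number $d\in\{0\}\cup[1,n]$, with the group affine systems at level zero.

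\item Inertial navigation with constant gyroscope and accelerometer biases has 15 states, and its optimal dimension has exact order $(L/\log L)^3$. A left invariant model attains this order.
\end{itemize}

Both bounds start from constructions in \cite{MT}.
The upper bound (Theorem~\ref{th:cascade} in Section~\ref{sec:models}) iterates the input transformation of the EqF, doubling the order of the remaining input at each stage.
It is a finite dimensional version of Fer's product expansion \cite{Fer}.
The lower bound (Theorem~\ref{th:lower} in Section~\ref{sec:algebraic}) forms the input extension with the system's own flows in place of right translations, and shows that it stays far from every subspace of low dimension.
The determinant estimate behind this is a standard device of transcendence theory \cite{Wald}.
The use of Borsuk's theorem to bound continuous encodings is taken from \cite{DHM}, and the idea of measuring a system by an $\eps$-dimension goes back at least to Zames \cite{Zames}.
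Section~\ref{sec:nav} treats navigation and least squares estimation.

\section{Preliminaries}\label{sec:prelim}

Let $\G$ be a connected matrix Lie group of dimension $n$.
Distances in $\G$ are measured in the Frobenius norm.
For a local diffeomorphism $\Phi$ and a vector field $F$ write $\Phi^*F=(\tD\Phi)^{-1}F\circ\Phi$.
The time one flow of a vector field $Y$ is $\exp Y$, and the Taylor series in $t$ of $(\exp tY)^*F$ is $\sum_i t^i\ad_Y^iF/i!$.
If $\Phi_t$ is the flow of a time varying field $A_t$ and $\partial$ is the derivative with respect to a parameter, then \cite{AS}
\begin{equation}\label{eq:var}
(\tD\Phi_t)^{-1}\,\partial\Phi_t=\int_0^t\Phi_\tau^*(\partial A_\tau)\,\td\tau .
\end{equation}

Right translation acts on vector fields by $(\td_\star R_BF)(X)=F(XB^{-1})B$.
The \emph{equivariant input extension} of a family of vector fields is the span of their orbits under this action \cite{MT}.
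A vector field is \emph{group affine} if $F(AB)=F(A)B+AF(B)-AF(I)B$ for all $A,B\in\G$.

In coordinates we use the maximum norm, and $D(r)\subset\C^n$ is the polydisc $|x|<r$.
There are $C>0$ and $\vartheta\in(0,1)$, depending only on $n$, such that every holomorphic $f$ on $D(2)$ with $|f|\le M$ satisfies
\begin{equation}\label{eq:TC}
\sup_{D(1)}|f|\le C\,\|f\|_{L^2([0,1]^n)}^{\vartheta}\,M^{1-\vartheta}.
\end{equation}
With the supremum over $[0,1]^n$ in place of the $L^2$ norm, this is the two constants theorem applied to one variable at a time.
The stated form follows because $f$ is $CM$-Lipschitz on the cube.

\begin{lemma}\label{lem:sv}
Let $A$ be a linear map from $\R^p$ to a Hilbert space with $\|A\|\le M$, and let the product of its $p$ singular values be at least $\sigma^p$.
Then $\|Aa\|\ge(\sigma^2/M)\|a\|$ on a subspace of dimension greater than $p/2$.
\hfill$\square$
\end{lemma}

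\begin{proof}
Let $s_1\ge\dots\ge s_p$ be the singular values and $q=\lfloor p/2\rfloor+1$.
Then $(\sigma/M)^p\le(s_q/M)^{p-q+1}\le(s_q/M)^{p/2}$.
\end{proof}

\section{Problem formulation}\label{sec:problem}

Consider the kinematic system
\begin{equation}\label{eq:sys}
\dot X=F_{v(t)}(X),\qquad F_v=F_0+\sum_{i=1}^m v_iF_i,
\end{equation}
on $\G$, where the $F_i$ are smooth and not all zero.
The systems of \cite{MT} have $F_0=0$, and a drift is an input channel held at one.

Fix $T>0$ and a compact set $\K\subset\G$ with nonempty interior.
The set $\U$ of admissible inputs consists of the measurable $v\colon[0,T]\to[-1,1]^m$ and carries the $L^\infty$ topology.
Write $\Phi^v_t$ for the flow.
Throughout, we assume that all admissible trajectories from $\K$ exist on $[0,T]$ and stay in one compact set $\K'$.

The letters $C$ and $c$ denote positive constants that may change from line to line.
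They depend on the system, $\K$ and $T$, but not on $v$, $k$ or $\eps$.
We put $L=\log(1/\eps)$, and all bounds are asserted for sufficiently small $\eps$.

\begin{definition}\textbf{(Summary)}
A \emph{summary} of accuracy $\eps$ is a continuous map $z\colon\U\to\Z$ into a smooth manifold, together with an arbitrary map $\Pi\colon\Z\times\K\to\G$, such that
\[
|\Pi(z(v),X)-\Phi_T^v(X)|\le\eps
\]
for all $v\in\U$ and $X\in\K$. Its dimension is $\dim\Z$.
\hfill$\square$
\end{definition}

A summary is what an estimator must hold if it discards the inputs and later has to propagate a revised value of $X(0)$.
This happens with delayed measurements, and whenever a smoother changes its estimate of an earlier state.
The definition imposes no structure on the estimator.

\begin{definition}\textbf{(Internal Model)}
An \emph{internal model} of accuracy $\eps$ is a system
\[
\dot z=g_0(t,z)+\sum_{i=1}^m v_ig_i(t,z),\qquad z(0)=z_0,
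\]
on a manifold $\Z$, together with a map $\Pi$, such that $|\Pi(z(t),X)-\Phi^v_t(X)|\le\eps$ for all $t\in[0,T]$, $v\in\U$ and $X\in\K$.
Here the $g_i$ are smooth in $z$ and piecewise constant in $t$.
The model is \emph{invariant} if $\Z$ is a Lie group and the $g_i$ are time independent left invariant vector fields.
\hfill$\square$
\end{definition}

Let $\Ns(\eps)$, $N(\eps)$ and $\Ni(\eps)$ be the least dimensions of a summary, an internal model and an invariant internal model of accuracy $\eps$.
The final state of a model is a summary, so
\[
\Ns(\eps)\le N(\eps)\le\Ni(\eps).
\]
Invariant systems are group affine, so the least dimension of a group affine model lies between the last two numbers.

\section{Bracket Growth}\label{sec:growth}

This section introduces the function that governs these dimensions and locates the system classes of \cite{MT} in terms of it.

\begin{definition}\textbf{(Growth Function)}
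Put $V_1=\operatorname{span}_\R\{F_0,\dots,F_m\}$ and $V_{k+1}=V_k+[V_1,V_k]$.
The \emph{growth function} and the \emph{growth exponent} of the system are
\[
\gamma(k)=\dim_\R V_k,\qquad d=\limsup_{k\to\infty}\frac{\log\gamma(k)}{\log k}.
\]
For real $k\ge1$ we write $\gamma(k)$ for $\gamma(\lfloor k\rfloor)$.
\hfill$\square$
\end{definition}

These are dimensions of spaces of vector fields, not of their values at a point.
The number $d$ is the Gelfand--Kirillov dimension of the Lie algebra generated by the system.
The Jacobi identity gives $[V_j,V_k]\subset V_{j+k}$.

\begin{lemma}\label{lem:growth}
\begin{enumerate}
\item Either $\gamma$ is bounded or $\gamma(k)\ge k$ for all $k$.
\item If the $F_i$ are group affine then $\gamma\le n+n^2$.
\item If the equivariant input extension of the $F_i$ is finite dimensional then the system is analytic and $d<\infty$.\hfill$\square$
\end{enumerate}
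\end{lemma}

\begin{proof}
If $V_{k+1}=V_k$ then the sequence is constant from $k$ on, which proves the first claim.

For group affine $F$ one has $(\td_\star R_BF-F)(X)=X(F(B^{-1})B-F(I))$, which is left invariant.
Differentiating in $B$ shows that $F$ normalises the left invariant fields.
The normaliser is a Lie algebra.
Its elements are determined by their value at $I$ and their action on the left invariant fields, because a field that commutes with all of these is right invariant.
Its dimension is therefore at most $n+n^2$.

For the last claim write $F_i(X)=A_i(X)X$.
The right translates of the entries of $A_i$ span a finite dimensional space, so these entries are matrix coefficients of one finite dimensional representation.
All coefficients of that representation form a finite dimensional space $\mathcal R$ of analytic functions, which is stable under invariant derivatives.
In a right invariant frame, the components of a field in $V_k$ are polynomials of degree at most $k$ in the elements of $\mathcal R$.
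\end{proof}

\section{Internal Models}\label{sec:models}

We give two constructions for analytic systems.
Both multiply the right hand side of \eqref{eq:sys} by a complex parameter $s$ and use the fact that the terms of order $s^l$ come from $V_l$.
The first produces an invariant model.

\begin{theorem}\label{th:inv}
Every analytic system satisfies $\Ni(\eps)\le CL\,\gamma(CL)$.
The group can be taken nilpotent.
\hfill$\square$
\end{theorem}

\begin{proof}
The space $\bigoplus_{l=1}^k s^lV_l$, with brackets taken modulo $s^{k+1}$, is a nilpotent Lie algebra of dimension at most $k\gamma(k)$.
On its simply connected group consider the left invariant system
\[
\dot Z=Z\cdot(sF_{v(t)}),\qquad Z(0)=I.
\]
The algebra acts on $C^\infty(\G)[s]/(s^{k+1})$ by nilpotent derivations, so the group acts as well.
Let $\Phi^{v,s}_t$ be the flow of $sF_v$.
The operator $f\mapsto f\circ\Phi_t^{v,s}$, expanded in $s$, solves the same triangular linear equation as $Z(t)$.
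Hence $Z(t)$ determines the Taylor polynomial of degree $k$ of $s\mapsto\Phi_t^{v,s}(X)$, for every $X$.

For $s\in[0,1]$, a trajectory of $sF_v$ from $\K$ is a reparametrised admissible trajectory and stays in $\K'$.
The $F_i$ extend holomorphically to a neighbourhood of $\K'$ in the space of complex matrices.
By Gronwall's inequality, $s\mapsto\Phi_t^{v,s}(X)$ is holomorphic and bounded on a convex complex neighbourhood $\Omega$ of $[0,1]$, with $\Omega$ and the bound independent of $t$, $v$ and $X\in\K$.

Suppose that two pairs $(t,v)$ give the same $Z$.
The difference of the corresponding functions on $\Omega$ vanishes to order $k+1$ at zero.
By the Schwarz lemma, after a conformal map of $\Omega$ to the disc, its value at $s=1$ is at most $Ce^{-ck}$.
Define $\Pi(Z,\cdot)$ to be the flow of any one pair that gives $Z$, and take $k=\lceil CL\rceil$.
\end{proof}

Together with Lemma~\ref{lem:growth}, this gives finite dimensionality of the input extension a meaning in terms of the state.

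\begin{corollary}
A system with finite dimensional equivariant input extension has invariant internal models of accuracy $\eps$ whose dimension is bounded by a polynomial in $\log(1/\eps)$.
\hfill$\square$
\end{corollary}

The factor $L$ in Theorem~\ref{th:inv} arises because a field is stored once for each power of $s$.
The second construction avoids this.
In the EqF, the input field is transformed by the observer state and the observer's own velocity is subtracted.
We apply the same step again to what remains.

\begin{theorem}\label{th:cascade}
Every analytic system satisfies
\[
N(\eps)\le C\sum_{j\ge1,\ 2^j\le4L}\gamma(2^j).
\]
\hfill$\square$
\end{theorem}

\begin{proof}
\emph{The model.}
Choose finitely many analytic charts in which the $F_i$ extend to bounded holomorphic fields on $D(4)$, and whose real cubes $|x|<1$ cover $\K'$.
In this proof $D(r)$ stands for the disjoint union of the polydiscs of these charts.
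Put $h_j=2^{-j}$ and $r_j=2+2h_j$ for $j\ge1$, so that $r_j-r_{j+1}=h_j$.

Let $P_j$ be the orthogonal projection of the square integrable holomorphic fields on $D(r_j)$ onto the complexification of $V_{2^j}$.
It preserves real fields, since the polydiscs are invariant under conjugation.
The mean value inequality gives
\begin{equation}\label{eq:proj}
\sup_{D(r_{j+1}+h_j/2)}|P_jR|\le M_j\sup_{D(r_j)}|R|,\qquad M_j=C2^{nj}\ge1 .
\end{equation}

The state of the model is $(Y_1,\dots,Y_J)$ with $Y_j\in V_{2^j}$ and $Y_j(0)=0$.
Its equations are $R_1=F_v$ and
\begin{equation}\label{eq:model}
\dot Y_j=P_jR_j,\qquad
R_{j+1}=(\exp Y_j)^*R_j-\int_0^1(\exp\tau Y_j)^*(P_jR_j)\,\td\tau .
\end{equation}
The field $R_j$ is a function of $Y_1,\dots,Y_{j-1}$ and is linear in $F_v$.
Thus \eqref{eq:model} is a finite dimensional system, affine in $v$, that is solved by successive integrations.

Put $\Psi=\exp Y_1\circ\dots\circ\exp Y_J$ and define the error $E=\Psi^{-1}(X)$.
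If $\dot E_{j-1}=R_j(E_{j-1})$ and $E_j=\exp(-Y_j)(E_{j-1})$, then \eqref{eq:var} gives $\dot E_j=R_{j+1}(E_j)$.
Starting from $E_0=X$ we obtain
\begin{equation}\label{eq:err}
\dot E=R_{J+1}(E).
\end{equation}

\emph{Order of the residual.}
Consider a time interval of length $s$ and rescale it to $[0,1]$.
This replaces $R_1$ by $sF_v$, and we now let $s$ be complex.
We claim that the coefficient of $s^l$ in $R_j$ lies in $V_l$, and that $R_j=O(s^{2^{j-1}})$.
This is clear for $j=1$.

The projection $P_j$ maps each $V_l$ into itself, because it is the identity there if $l\le2^j$ and has its range in $V_l$ otherwise.
Hence both properties pass from $R_j$ to $Y_j$.
Expand the pull-backs in \eqref{eq:model} in powers of $\ad_{Y_j}$.
This gives the first property for $R_{j+1}$, and also
\[
R_{j+1}=R_j-P_jR_j+O(s^{2^j})=O(s^{2^j}).
\]

\emph{Size of the residual.}
Put $\delta_j=h_j/(8M_j)$.
We find $\rho_j>0$ such that, for $|s|\le\rho_j$ and all times in $[0,1]$, the field $R_j$ is holomorphic in $(s,x)$ and $|R_j|\le\delta_j$ on $D(r_j)$.
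For $j=1$ take $\rho_1$ small.

Given the bound for $j$, \eqref{eq:proj} shows that $P_jR_j$ and $Y_j$ are at most $h_j/8$ on $D(r_{j+1}+h_j/2)$.
For $|\tau|\le1$ the map $\exp\tau Y_j$ is therefore defined on $D(r_{j+1}+h_j/4)$ and moves points by at most $h_j/8$.
By Cauchy's estimate its Jacobian is within $1/2$ of the identity on $D(r_{j+1})$.
Hence $R_{j+1}$ is defined there, depends smoothly on the state, and satisfies $|R_{j+1}|\le2(\delta_j+h_j/8)\le1$.
The Schwarz lemma in $s$ improves this to
\[
|R_{j+1}|\le(|s|/\rho_j)^{2^j}.
\]
We may thus take $\rho_{j+1}=\rho_j\delta_{j+1}^{1/2^j}$.
Since $\log(1/\delta_{j+1})=O(j)$, the $\rho_j$ decrease to some $\rho>0$.
For $0<s\le\rho/3$ it follows that $|R_{J+1}|\le e^{-2^J}$ on $D(2)$.

\emph{Accuracy.}
The maps $\Psi$ and $\Psi^{-1}$ are defined on $D(15/8)$ and move points by at most $\sum h_j/8\le1/8$.
Hence $\Psi$ is $2$-Lipschitz on each polydisc of $D(7/4)$.
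A trajectory starting in $D(1)$ moves by at most $\delta_1\le1/8$ during the interval, so $E$ stays in $D(5/4)$.
By \eqref{eq:err}, $|E(t)-X(0)|\le e^{-2^J}$, and so $|X(t)-\Psi(X(0))|\le2e^{-2^J}$.

Divide $[0,T]$ into $\lceil3T/\rho\rceil$ equal intervals, a number independent of $J$.
Use one copy of \eqref{eq:model} for each interval and hold it constant outside that interval.
Let $\Pi$ be the composition of the corresponding maps $\Psi$.
By the Lipschitz bound the total error is at most $Ce^{-2^J}$.
Choose $J$ with $2L<2^J\le4L$.
\end{proof}

\section{Algebraic Systems}\label{sec:algebraic}

We now show that for algebraic systems no estimator does substantially better.
Linear independence of brackets is not enough for this, because independent fields can be extremely close to dependent ones.
An arithmetic argument excludes that possibility.

\begin{definition}\textbf{(Algebraic System)}
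The system is \emph{algebraic} if it is analytic and there is an analytic chart $x$, with domain in $\K$, in which every component of every $F_i$ is an algebraic function over $\Q(x_1,\dots,x_n)$.
\hfill$\square$
\end{definition}

For example, let $\G$ be the identity component of a real linear algebraic group defined over $\Q$, such as $\mathbf{SO}(3)$, $\mathbf{SE}(3)$, $\mathbf{SE}_2(3)$ or $\mathbf{SL}(3)$.
Let the $F_i(X)$ be polynomial in the entries of $X$, with algebraic numbers as coefficients.
Taking $n$ of the entries as local coordinates shows that the system is algebraic.
Quotients and roots are allowed where they are analytic.

Call $\ad_{F_{j_1}}\cdots\ad_{F_{j_l}}F_i$, with $i\ge1$ and $l\ge0$, an \emph{input bracket} of length $l+1$.
The space $V_k$ is spanned by $F_0$ and the input brackets of length at most $k$.
From now on $k\ge2$.

\begin{lemma}\label{lem:arith}
For an algebraic system, $\gamma(k)\le Ck^n$.
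Moreover, there is a chart in $\K$, with the $F_i$ holomorphic and bounded on $D(5)$, for which the following holds in $H=L^2([-1,1]^n;\R^n)$.
Let $d_k\ge\gamma(k)-1$ be the dimension of the span of the input brackets of length at most $k$, and assume $d_k\ge1$.
If $S\subset H$ is a subspace with $\dim S\le d_k/2$, then one of these brackets has distance at least $k^{-Ck}$ from $S$.
\hfill$\square$
\end{lemma}

\begin{proof}
\emph{The chart.}
The components of the $F_i$ generate a finite extension $\Q(x,\theta)$ of $\Q(x)$.
We may assume that the minimal polynomial $P$ of $\theta$ is monic with coefficients in $\mathbb Z[x]$.
Choose a nonzero $\Delta\in\mathbb Z[x]$, divisible by the discriminant of $P$, such that all components of the $F_i$ and all $\partial\theta/\partial x_j$ lie in $\Delta^{-1}\mathbb Z[x,\theta]$.
Move the origin to a rational point at which $\Delta\ne0$ and $\theta$ is analytic.
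All roots $\theta_1=\theta,\theta_2,\dots$ of $P$ are holomorphic near this point.
After a rational change of scale, they and $1/\Delta$ are holomorphic and bounded on $D(5)$, and the real points of $D(5)$ lie in the chart.

\emph{Order of vanishing.}
By induction, each component of a field in $V_k$ has the form $Q(x,\theta)/\Delta^a$, with $Q$ a real polynomial and $a,\deg Q\le Ck$.
Suppose that this component is not zero.
Form the product of the $Q(x,\theta_i)$ over the conjugates $\theta_i$ of $\theta$ over $\C(x)$.
It is a nonzero polynomial, because $\theta$ is integral over $\C[x]$.
Its degree is at most $Ck$, because the roots of $P$ grow polynomially.
Each factor is holomorphic at the origin, so $Q(x,\theta)$ vanishes there to order at most $Ck$.
A field in $V_k$ is thus determined by its Taylor coefficients of order at most $Ck$, and $\gamma(k)\le Ck^n$.

\emph{A large minor.}
Take independent input brackets $B_1,\dots,B_{d_k}$ of length at most $k$.
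Let $A$ be the matrix whose columns are their Taylor coefficients of order at most $Ck$.
It has a nonzero minor $\mu$ of size $d_k$.

The Taylor coefficients of the $F_i$ lie in the number field $K=\Q(\theta(0))$.
There is an integer $\nu\ge1$ such that $\nu^{|\alpha|+1}$ times the coefficient of $x^\alpha$ is an algebraic integer.
This is Eisenstein's theorem, and it follows here by solving $P(x,\theta)=0$ degree by degree at the simple root $\theta(0)$.
The coefficient of $x^\alpha$ in a bracket of length $l$ is an integer combination of products of $l$ such coefficients, of total order $|\alpha|+l-1$.
Hence a power $\nu^{Ck}$ clears all denominators of $A$.

Every embedding $K\to\C$ sends the Taylor series of $\theta$ to that of some $\theta_i$.
It therefore sends the $F_i$ to fields that are bounded on $D(5)$, and it commutes with brackets.
Apply Cauchy's estimate with a loss of radius $1/k$ for each bracket.
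This bounds the $B_j$ and all their conjugates by $k^{Ck}$ on $D(4)$.
So $\nu^{Ckd_k}\mu$ is a nonzero algebraic integer of $K$ whose conjugates are at most $k^{Ckd_k}$.
Its norm has absolute value at least one, whence
\begin{equation}\label{eq:minor}
|\mu|\ge k^{-Ckd_k}.
\end{equation}

\emph{Distance from a subspace.}
The product of the singular values of $A$ is at least $|\mu|$ by the Cauchy--Binet formula, and $\|A\|\le k^{Ck}$.
By Lemma~\ref{lem:sv}, $\|Aa\|\ge k^{-Ck}\|a\|$ on a subspace of dimension greater than $d_k/2$.
This subspace contains a unit vector $a$ for which $B=\sum a_jB_j$ is orthogonal to $S$.
Some Taylor coefficient of $B$ is at least $k^{-Ck}$, so $\sup_{D(1)}|B|\ge k^{-Ck}$, while $\sup_{D(2)}|B|\le k^{Ck}$.
Now \eqref{eq:TC} gives $\|B\|_H\ge k^{-Ck}$.
Finally, $\|B\|_H=\operatorname{dist}(B,S)\le\sqrt{d_k}\max_j\operatorname{dist}(B_j,S)$.
\end{proof}

We stay in this chart.
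Fix $T_0\in(0,T]$ so small that admissible flows of duration at most $T_0$, and their inverses, move points of $D(4)$ by at most $1/4$.
We require the same of compositions of maps $\exp(t_jF_{v_j})$ with constant admissible $v_j$, complex $t_j$ and $\sum|t_j|\le T_0$.
On $D(3)$ the Jacobians of all these maps are within $1/4$ of the identity.

For $\tau\le T_0$ put
\[
\mathcal O_\tau=\{(\Phi^v_t)^*F_i\;|\;0\le t\le\tau,\ \|v\|_\infty\le1/2,\ 1\le i\le m\}.
\]
This is the analogue of the orbit that spans the equivariant input extension, with short flows of the system in place of right translations.

\begin{lemma}\label{lem:orbit}
In the setting of Lemma~\ref{lem:arith}, let $\tau=T_0/(2d_k)$.
If $S\subset H$ is a subspace with $\dim S\le d_k/2$, then some element of $\mathcal O_\tau$ has distance at least $k^{-Ck}$ from $S$.
\hfill$\square$
\end{lemma}

\begin{proof}
Lemma~\ref{lem:arith} gives a unit vector $\lambda\perp S$ and an input bracket $B$ of length $l+1\le k$ with $|\langle\lambda,B\rangle|\ge k^{-Ck}$.
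If $l=0$ then $B\in\mathcal O_\tau$ and we are done.
Otherwise substitute $F_j=2(F_0+\tfrac12F_j)-2F_0$ for each $j\ge1$ in the first $l$ places.
At the cost of a factor $4^l$ we obtain
\[
|\langle\lambda,\ad_{A_1}\cdots\ad_{A_l}F_i\rangle|\ge k^{-Ck},
\]
where each of $A_1,\dots,A_l$ is $F_0$ or some $F_0+\tfrac12F_j$.
This inner product is the coefficient of $t_1\cdots t_l$ in
\[
f(t_1,\dots,t_l)=\langle\lambda,(\exp t_1A_1)^*\cdots(\exp t_lA_l)^*F_i\rangle .
\]
The function $f$ is holomorphic and bounded by $C$ for $\sum|t_j|<T_0$.
Let $\sigma$ be the supremum of $|\langle\lambda,Y\rangle|$ over $Y\in\mathcal O_\tau$.
Then $|f|\le\sigma$ whenever $t_j\ge0$ and $\sum t_j\le\tau$.

For $I\subset\{1,\dots,l\}$ let $1_I$ be its indicator vector, and put
\[
\phi(s)=\sum_I(-1)^{l-|I|}f\Big(\frac{s\tau}{k}1_I\Big).
\]
The alternating sum removes every monomial that omits a variable.
The coefficient of $s^l$ in $\phi$ is therefore $(\tau/k)^l$ times the coefficient of $t_1\cdots t_l$ in $f$.
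We have $|\phi|\le2^lC$ for $|s|<2$ and $|\phi|\le2^l\sigma$ on $[0,1]$.
By \eqref{eq:TC} in one variable and Cauchy's estimate,
\[
k^{-Ck}\le C(2k/\tau)^l\sigma^\vartheta .
\]
Since $1/\tau\le Ck^n$, this gives $\sigma\ge k^{-Ck}$.
\end{proof}

\begin{theorem}\label{th:lower}
For an algebraic system there is $c>0$ such that, with $k=\lfloor cL/\log L\rfloor$,
\[
\Ns(\eps)\ge\tfrac18\gamma(k)-1 .
\]
If $z$ is instead an arbitrary map into strings of $b$ bits, then accuracy $\eps$ requires $b\ge\tfrac18(\gamma(k)-2)L$.
\hfill$\square$
\end{theorem}

\begin{proof}
Fix $k$, and put $p=\lfloor d_k/2\rfloor\ge(\gamma(k)-2)/2$ and $\tau=T_0/(2d_k)$.
We may assume $p\ge1$, since both bounds are trivial otherwise.
Let $H'=L^2([-2,2]^n;\R^n)$.

\emph{A reference input.}
We construct an input $u$ with $\|u\|_\infty\le1/2$, times $0=t_0\le t_1\le\dots\le t_p$ with gaps at most $\tau$, and indices $i_j\ge1$.
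They are chosen so that each field
\[
W_j=(\Phi^u_{t_j})^*F_{i_j}
\]
has distance at least $k^{-Ck}$ in $H'$ from the span of its predecessors.

Suppose that $u$ is defined up to $t_{j-1}$, and put $\Phi=\Phi^u_{t_{j-1}}$.
The push-forward $\Phi_*\colon H'\to H$ is well defined and has norm at most $C$.
Apply Lemma~\ref{lem:orbit} to $S=\Phi_*\operatorname{span}\{W_1,\dots,W_{j-1}\}$.
It provides an input $v$, a duration $t\le\tau$ and an index $i_j$.
Continue $u$ by $v$ for the time $t$.
Then $\Phi_*W_j=(\Phi^v_t)^*F_{i_j}$ has distance at least $k^{-Ck}$ from $S$, which gives the required bound with a constant independent of $j$.
Set $u=0$ after $t_p$, and note that $t_p\le T_0/4$.

The map $a\mapsto\sum a_jW_j$ from $\R^p$ to $H'$ has norm at most $C\sqrt p$.
The product of its singular values is the product of the successive distances.
By Lemma~\ref{lem:sv} there is a subspace $\mathcal A\subset\R^p$, of dimension $q>p/2$, on which
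\[
\Big\|\sum a_jW_j\Big\|_{H'}\ge\sigma\|a\|,\qquad\sigma=k^{-Ck}.
\]

\emph{A ball of distinguishable inputs.}
For $0<\eta\le T_0/2$ and $\|a\|\le1/(2\sqrt p)$ define the admissible input
\[
v_a=u+\sum_{j=1}^pa_j\,1_{[t_j,t_j+\eta]}\,e_{i_j},
\]
and put $\Theta_a=(\Phi^u_{T_0})^{-1}\circ\Phi^{v_a}_{T_0}$.
By \eqref{eq:var},
\[
\frac{\partial\Theta_a}{\partial a_j}=\tD\Theta_a\int_{t_j}^{t_j+\eta}(\Phi_t^{v_a})^*F_{i_j}\,\td t .
\]
We have $\|v_a-u\|_{L^1}\le\eta$.
By Gronwall's inequality, $\tD\Theta_a=I+O(\eta)$ and the integrand is $W_j+O(\eta)$, uniformly on $[-2,2]^n$.
Thus $\partial\Theta_a/\partial a_j=\eta W_j+O(\eta^2)$.
Integrating along a segment gives, for $a,a'\in\mathcal A$ in this ball,
\[
\|\Theta_a-\Theta_{a'}\|_{H'}\ge(\eta\sigma-C\sqrt p\,\eta^2)\|a-a'\| .
\]
Choose $\eta=c\sigma/\sqrt p$, so that the factor on the right is at least $k^{-Ck}$.
The map $\Phi^u_{T_0}$ and the subsequent flow of $F_0$ contract distances by at most a constant factor.
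After rescaling $a$, we have a continuous family of admissible inputs $v_a$, indexed by the unit ball of $\R^q$, with
\begin{equation}\label{eq:ball}
\sup_{X\in\K}|\Phi_T^{v_a}(X)-\Phi_T^{v_{a'}}(X)|\ge k^{-Ck}\|a-a'\|,\qquad q\ge\frac{\gamma(k)-2}{4}.
\end{equation}

\emph{Counting.}
Choose $c$ in the statement so small that $k^{-Ck}\ge\eps^{1/3}$ in \eqref{eq:ball}.
Given a summary of dimension $N$, embed $\Z$ in $\R^{2N+1}$.
If $2N+1<q$, the Borsuk--Ulam theorem gives a unit vector $a$ with $z(v_a)=z(v_{-a})$.
The two flows then differ by at most $2\eps$ on $\K$, contradicting \eqref{eq:ball}.
Hence $N\ge(q-1)/2\ge\gamma(k)/8-1$.

For the last claim, the unit ball contains at least $(3\eps^{2/3})^{-q}$ points at mutual distance at least $3\eps^{2/3}$.
By \eqref{eq:ball} their inputs need different strings, so $b\ge qL/2$.
\end{proof}

Combining the bounds gives the hierarchy announced in the introduction.

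\begin{corollary}\label{cor:hier}
For an algebraic system with growth exponent $d$,
\[
\limsup_{\eps\to0}\frac{\log(1+\Ns(\eps))}{\log\log(1/\eps)}
=\limsup_{\eps\to0}\frac{\log(1+N(\eps))}{\log\log(1/\eps)}=d,
\]
and the corresponding exponent of $\Ni$ lies in $[d,d+1]$.
Either $d=0$ and there is an exact finite dimensional internal model, or $1\le d\le n$ and $\Ns(\eps)\ge cL/\log L$.
If $ck^d\le\gamma(k)\le Ck^d$ with $d>0$, then
\[
c\,(L/\log L)^d\le\Ns(\eps)\le N(\eps)\le CL^d .
\]
\hfill$\square$
\end{corollary}

\begin{proof}
The estimates follow from Theorems~\ref{th:inv}, \ref{th:cascade} and \ref{th:lower}, since $k=\lfloor cL/\log L\rfloor$ takes every large integer value and $\log k/\log L\to1$.
If $\gamma$ is unbounded then $k\le\gamma(k)\le Ck^n$ by Lemmas~\ref{lem:growth} and \ref{lem:arith}.
If $\gamma$ is bounded then the Lie algebra is finite dimensional.
On a short interval the flow is then a product of exponentials of basis fields, whose coefficients solve the Wei--Norman equations \cite{WN}.
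Finitely many copies of these equations give an exact model on $[0,T]$.
\end{proof}

Every integer level occurs.
On $\R^{d+1}$ the fields $\partial_y$ and $x_iy\,\partial_y$, $1\le i\le d$, have the $x^\alpha\partial_y$ as their only further brackets up to sign, and growth of order $k^d$.

\begin{remark}
The lower bound also holds for almost all real values of parameters.
Let the $F_i$ be $G_{i0}+\sum_{j=1}^r\alpha_jG_{ij}$, where all $G_{ij}$ are algebraic in one chart.
The bound on the order of vanishing holds for the system formed by all $G_{ij}$, so only \eqref{eq:minor} needs a new proof.
Choose the brackets and the minor for generic $\alpha$.
Then $\mu$ is a nonzero polynomial in $\alpha$ of degree at most $kd_k$.
The norm argument shows that one of its coefficients is at least $k^{-Ckd_k}$, and hence so is its supremum on any fixed cube.
The Remez inequality \cite{BG} states that the fraction of the cube on which a polynomial of degree $D$ is at most $\delta$ times its supremum is at most $4r\delta^{1/D}$.
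Take $\delta=k^{-2kd_k}$.
By the Borel--Cantelli lemma, for almost every $\alpha$ the bound \eqref{eq:minor} holds for all large $k$.
\hfill$\square$
\end{remark}

\begin{remark}
Analyticity is not enough for the lower bound, even with a finite dimensional input extension.
On $\R^2$ take $\dot x=v_1$ and $\dot y=(v_2x+v_3e^x)y+v_4$.
Here $V_k$ contains $x^ie^{jx}\partial_y$ for $i+j<k$, so $\gamma(k)\ge k^2/2$.
However, $y(T)=A(x_0)y_0+B(x_0)$, where $A$ and $B$ are entire and are bounded on each disc uniformly in $v$.
Their first $O(L)$ Taylor coefficients and $\int v_1$ form a summary.
\hfill$\square$
\end{remark}

\begin{remark}\label{rem:cauchy}
The order $L^d$ in Corollary~\ref{cor:hier} is attained.
On $\R_{>0}\times\R$ take $\dot x=1$ and $\dot y=v/x$, with $T=1$ and $\K=[1,2]\times[0,1]$, so that $\gamma(k)=k+1$.
Apply pulses at $t_j=j/p$ and evaluate the flow at $x_i=1+i/p$, for $0\le i,j<p$.
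Cauchy's determinant formula gives $\det\big(1/(x_i+t_j)\big)\ge e^{-Cp^2}$.
Lemma~\ref{lem:sv} and the last two steps of the proof of Theorem~\ref{th:lower}, with $\sigma=e^{-Cp}$, give $\Ns(\eps)\ge cL$.
The next section shows that the order $(L/\log L)^d$ is attained too.
\hfill$\square$
\end{remark}

\section{Navigation and Least Squares Estimation}\label{sec:nav}

Inertial navigation in constant gravity $g$, with gyroscope bias $b$ and accelerometer bias $\beta$, is the system
\begin{equation}\label{eq:ins}
\dot R=R(\omega-b)^\times,\quad\dot w=R(a-\beta)+g,\quad\dot p=w,\quad\dot b=0,\quad\dot\beta=0
\end{equation}
on $\mathbf{SE}_2(3)\times\R^6$.
The input is $v=(\omega,a)$, and $\omega^\times$ is the matrix of the cross product with $\omega$.

\begin{theorem}\label{th:ins}
For the system \eqref{eq:ins}, any horizon $T$ and any compact $\K$ with nonempty interior,
\[
c\,(L/\log L)^3\le\Ns(\eps)\le\Ni(\eps)\le C\,(L/\log L)^3 .
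\]
\hfill$\square$
\end{theorem}

\begin{proof}
Set $a=0$, fix the other initial states, and keep only $(R,b)$.
This turns a summary for \eqref{eq:ins} into one for the attitude and bias subsystem, which is algebraic.
Its vector fields have the form $Rf(b)^\times$, and their bracket is the pointwise cross product of the maps $f\colon\R^3\to\R^3$.
The generators are $-b,e_1,e_2,e_3$.
For $i\ne j$ one has $e_i\times(e_j\times b)=b_ie_j$, and one more bracket gives $b_ie_i$.
Taking further cross products shows that $b^\alpha e_j\in V_{4|\alpha|}$ for every multi-index $\alpha\ne0$.
Thus $\gamma(k)\ge ck^3$, and Theorem~\ref{th:lower} gives the lower bound.

For the upper bound, let $(Q,q_1,q_2,Q_1,Q_2)\in\R^{3\times11}$ start at $(I,0,0,0,0)$ and solve
\[
\dot Q=Q(\omega-b)^\times,\quad\dot q_1=Qa,\quad\dot q_2=q_1,\quad\dot Q_1=Q,\quad\dot Q_2=Q_1 .
\]
The flow of \eqref{eq:ins} is then $R=R_0Q$ and
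\[
w=w_0+tg+R_0(q_1-Q_1\beta),\qquad p=p_0+tw_0+\tfrac12t^2g+R_0(q_2-Q_2\beta).
\]
The array consists of the first three rows of the solution of $\dot Z=ZA$, $Z(0)=I_{11}$, where $A$ is affine in $(\omega,a,b)$.

Read this equation over the ring $\mathcal R_k=\R[b]/(b_1,b_2,b_3)^{k+1}$ and add a clock.
The result is a left invariant system on $\mathbf{GL}_{11}(\mathcal R_k)\times\R$, a Lie group of dimension $O(k^3)$.
Its state contains the Taylor polynomial of degree $k$ of $Z$ in $b$.
By the Dyson series, the homogeneous part of degree $j$ is at most $e^{CT}(CT|b|)^j/j!$.
The truncation error on $\K$ is therefore at most $(C/k)^k$.
Let $\Pi$ evaluate the formulas above with the truncated $Z$ and return a nearest point of the group.
Then $k=\lceil CL/\log L\rceil$ gives accuracy $\eps$.
\end{proof}

For $k=1$ this model carries the bias Jacobians of standard preintegration \cite{LS,Forster}.
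The theorem shows that continuing the expansion is optimal up to a constant factor, whatever symmetry or representation a competing method uses.
Since $R(T)=R(0)Q$, the lower bound applies even if the initial attitude is known exactly and only the bias is learned at time $T$.

We finally include a measurement $y$ of an output $h\colon\G\to\R^r$, scaled so that $y(t)\in[-1,1]^r$.
Up to a term that does not depend on the state, the least squares cost of an initial state $X$ is
\[
J_t(X)=\int_0^t\Big(\tfrac12\|h(\Phi_\tau^v(X))\|^2-y(\tau)^\top h(\Phi_\tau^v(X))\Big)\td\tau .
\]
Let $\gamma_h$ be the growth function of the fields
\begin{equation}\label{eq:est}
F_0+\tfrac12\|h\|^2\partial_\ell,\qquad F_1,\dots,F_m,\qquad-h_1\partial_\ell,\dots,-h_r\partial_\ell
\end{equation}
on $\G\times\R$, where $\ell$ is the added coordinate.
They generate the counterpart, for kinematics without process noise, of the estimation algebra used to decide whether exact finite dimensional filters exist, cf.~\cite{HM}.

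\begin{corollary}
Let the $F_i$ and $h$ be analytic.
There is a model driven by $(v,y)$, of dimension at most $C\sum_{2^j\le4L}\gamma_h(2^j)$, that reproduces both $\Phi^v_t$ and $J_t$ on $\K$ to accuracy $\eps$ for all $t\in[0,T]$.
If the $F_i$ and $h$ are algebraic in a common chart in $\K$, then every continuous encoding of $(v,y)$ that reproduces $\Phi^v_T$ and $J_T$ on $\K$ to accuracy $\eps$ has dimension at least $\gamma_h(cL/\log L)/8-1$.
\hfill$\square$
\end{corollary}

\begin{proof}
The system with fields \eqref{eq:est} and input $(v,y)$ has the flow $(X,\ell)\mapsto(\Phi_t^v(X),\ell+J_t(X))$.
Apply Theorems~\ref{th:cascade} and \ref{th:lower} to it on $\K\times[0,1]$.
\end{proof}

\section{Conclusion}

For an algebraic kinematic system with bounded inputs on a fixed horizon, the growth of its Lie brackets determines the exponent of $\log(1/\eps)$ in the number of variables needed to propagate a compact set of states to accuracy $\eps$.
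Group affine systems lie at level zero and biased inertial navigation at level three.
The results count memory, and say nothing about the cost of evaluating the models.
We have not determined whether the extra factor $L$ for invariant models is ever necessary, whether the lower bound holds for polynomial systems with arbitrary real coefficients, or whether $d$ is always an integer.

\end{document}
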